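# The regret of cross validation for locally stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is lost when the bandwidth of a local M-estimator for a locally stationary process is chosen by cross validation. For continuous parameter curves of bounded variation we prove an oracle inequality with leading constant one and an explicit remainder. For twice continuously differentiable curves, the loss exceeds its minimum over all bandwidths by an amount of exact order $1/n$, with a $\chi^2$ limit, and the selected bandwidth is asymptotically normal. A leave-block-out version has the same properties in misspecified models.

## 1. Introduction

The parameter curves of a locally stationary model, such as a tvARMA or tvARCH process, are usually estimated by minimizing a kernel-weighted likelihood. Richter and Dahlhaus (2019), cited below as RD, proposed a cross validation bandwidth $\hat h$ for these estimators. Their main theorem states that $d(\hat h)/\inf_h d(h)\to1$ almost surely, where $d(h)$ is a weighted squared error. They also showed that $\hat h/h_0\to1$ for the asymptotically optimal bandwidth $h_0$, and conjectured a normal limit at the rate $n^{1/10}$. Further first order results were obtained by Dahlhaus and Richter (2023) for local moment estimators and by Chen and Maung (2020) for time-varying linear regression.

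To our knowledge, the size of the regret $d(\hat h)-\inf_h d(h)$ has not been determined for local M-estimators of locally stationary processes. The model for our results is the theory of Härdle, Hall and Marron (1988), who found normal and $\chi^2$ limits in kernel regression with independent errors; see also Rice (1984). For trend estimation with dependent errors, Altman (1990), Hart (1991) and Chu and Marron (1991) showed that correlation misleads cross validation. Leaving out a block as a remedy was analysed by Chu and Marron (1991), including a limit law for the bandwidth, and by Hall, Lahiri and Polzehl (1995). It is also used by Dahlhaus and Richter (2023). Benhenni, Girard and Louhichi (2022) treated martingale difference errors. These limit laws concern estimators which are linear in the data.

In this paper we strengthen the theorem of RD in three ways.

1. We replace the convergence of the ratio by an oracle inequality. If the bandwidth set is wide enough, the square root of the Kullback–Leibler type loss at $\hat h$ is within $n^{-1/2+\epsilon}$ of its minimum. Hölder continuity of the curve is not needed.
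2. Under the smoothness used by RD to prove $\hat h/h_0\to1$, we find the limit laws of the regret and of $\hat h$. For a correctly specified likelihood, an indicator weight and the Epanechnikov kernel,
$$n\{d(\hat h)-\inf_h d(h)\}\Rightarrow\tfrac85\chi^2_1,$$
whatever the model, the curve and the number of parameters. The conjectured normal limit holds if $\hat h$ is centred at the minimizer of the risk with exact bias. For the centring $h_0$ we give a necessary and sufficient condition, which fails for some $C^2$ curves.
3. We remove the martingale assumption on the score. Uncorrelated scores suffice for the selector of RD. If a block is left out, the scores may be serially correlated, so that misspecified models are covered.

The main technical step is an expansion of the nonlinear cross validation functional whose remainder is $o(1/n)$ near $h_0$. We expand around the minimizer of the expected local likelihood and control the cubic terms by summation by parts.

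Section 2 describes the model and the selector. Section 3 contains the theorems and derives them from four lemmata. Section 4 gives examples and Section 5 concludes. The lemmata are proved in Section 6. Numbered references to RD are to the arXiv version.

## 2. Cross validation for local M-estimators

### 2.1. The model

Let $\varepsilon_t$, $t\in\mathbb Z$, be i.i.d. and $\mathcal F_t=(\varepsilon_t,\varepsilon_{t-1},\dots)$. We observe $X_{1,n},\dots,X_{n,n}$.

**Assumption 2.1 (Local stationarity).** There are stationary processes $\tilde X_t(u)=H(u,\mathcal F_t)$, $u\in[0,1]$, and a continuous nondecreasing function $\Lambda$ such that, for every $q\ge1$ and all $u,v,n$,
$$\|\tilde X_0(u)\|_q\le C_q,\qquad \|\tilde X_0(u)-\tilde X_0(v)\|_q\le C_q|\Lambda(u)-\Lambda(v)|,\qquad \sum_{t=1}^n\|X_{t,n}-\tilde X_t(t/n)\|_q\le C_q .$$

In RD, $\tilde X_t(u)$ depends on $u$ only through the parameter curve. This is the special case in which $\Lambda(u)$ is the variation of that curve on $[0,u]$.

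Let $\ell(z,\theta)$ be an objective function, where $z=(z_1,z_2,\dots)$ and $\theta\in\Theta\subset\mathbb R^p$. Put $\ell_{t,n}(\theta)=\ell((X_{t,n},\dots,X_{1,n},0,\dots),\theta)$. For a kernel $K$, the estimator $\hat\theta_h(u)$ minimizes
$$L_{n,h}(u,\theta)=\frac1{nh}\sum_{t=1}^nK\Big(\frac{t/n-u}h\Big)\ell_{t,n}(\theta)$$
over $\Theta$. Its target $\theta_0(u)$ minimizes $L(u,\theta)=\mathbb E\,\ell(\tilde Y_0(u),\theta)$, where $\tilde Y_t(u)=(\tilde X_t(u),\tilde X_{t-1}(u),\dots)$. With $\nabla$ the derivative in $\theta$, define
$$\xi_t(u)=\nabla\ell(\tilde Y_t(u),\theta_0(u)),\qquad V(u)=\nabla^2L(u,\theta_0(u)),$$
$$\Gamma_j(u)=\mathbb E\,\xi_j(u)\xi_0(u)',\qquad \Sigma(u)=\sum_{j\in\mathbb Z}\Gamma_j(u).$$

### 2.2. Distance measures

Let $w\ge0$ be a weight function, $W=wV^{-1}$ and $|x|_A^2=x'Ax$. We write $u_s=s/n$, and $\theta_s,\hat\theta_s,V_s,w_s,W_s,L_s$ for the values of $\theta_0,\hat\theta_h,V,w,W,L$ at $u_s$. Weighted averages are denoted by $\langle x_s\rangle=n^{-1}\sum_sw_sx_s$.

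We consider the two distances of RD and twice the excess risk:
$$d_A(h)=\big\langle|\hat\theta_s-\theta_s|^2_{V_s}\big\rangle,\qquad d_I(h)=\int_0^1|\hat\theta_h(u)-\theta_0(u)|^2_{V(u)}w(u)\,du,$$
$$d_E(h)=2\big\langle L_s(\hat\theta_s)-L_s(\theta_s)\big\rangle .$$
For a correctly specified negative log-likelihood, $d_E/2$ is a weighted Kullback–Leibler divergence.

We keep $w$ fixed, as RD do in their simulations. With a weight such as $1_{[h/2,1-h/2]}$, adding a constant to $\ell$ would change the criterion below by a term of order $h$ without changing any estimator.

### 2.3. The cross validation method

Let $\hat\theta_s^-$ minimize the sum $L_{n,h}(u_s,\theta)$ from which the terms with $|t-s|\le m$ have been removed. Put
$$CV(h)=\big\langle\ell_{s,n}(\hat\theta_s^-)\big\rangle .$$
For a set $H_n$ of bandwidths and a tolerance $0<\tau_n\le1/n$, let $\hat h\in H_n$ satisfy $CV(\hat h)\le\inf_{H_n}CV+\tau_n$. All selections are assumed measurable.

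We consider two choices of $m$. The choice $m=0$ is the method of RD. The other choice is $m=\lfloor\sqrt{nh}\rfloor$.

## 3. Main results

For a function $Y$ of the innovations, let $Y^{*j}$ be obtained by replacing $\varepsilon_j$ with an independent copy, and put $D_jY=Y-Y^{*j}$. The norm of $D_jY$ is the functional dependence measure of Wu (2005). Fix $\eta>0$ and let $\psi(j)=(1+|j|)^{-2-\eta}$.

**Assumption 3.1 (Dependence).** $\sup_u\|D_0\tilde X_j(u)\|_q\le C_q\psi(j)$ for all $j\ge0$ and $q\ge1$.

**Assumption 3.2 (Objective function).** $\Theta$ is compact and $\ell$ is three times differentiable in $\theta$.

1. There are $M\ge1$ and $0\le\chi_j=O(\psi(j))$ such that, with $|z|_\chi=\sum_j\chi_j|z_j|$, each component $g$ of $\ell,\nabla\ell,\nabla^2\ell,\nabla^3\ell$ satisfies
$$|g(z,\theta)-g(z',\theta)|\le C|z-z'|_\chi(1+|z|_\chi+|z'|_\chi)^{M-1},\qquad |g(z,\theta)-g(z,\theta')|\le C|\theta-\theta'|(1+|z|_\chi)^M.$$
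2. For each $u$, the minimizer $\theta_0(u)$ is unique and interior, and $V(u)$ is positive definite.
3. $V_0:=\int_0^1\operatorname{tr}(W\Sigma)\,du>0$.

**Assumption 3.3 (Kernel, weight and bandwidths).** $K\ge0$ is Lipschitz on $\mathbb R$, vanishes outside $[-\frac12,\frac12]$ and has integral one. The weight $w$ has bounded variation and vanishes outside $[\gamma,1-\gamma]$ for some $\gamma>0$. $H_n$ is a nonempty subset of $I_n=[n^{\delta-1},n^{-\delta}]$ for some $0<\delta<\frac12$.

**Assumption 3.4 (Omitted terms).** One of the following holds:

(a) $m=0$, and $\Gamma_j(u)=0$ for all $j\ne0$ and all $u$;

(b) $m=\lfloor\sqrt{nh}\rfloor$.

Assumptions 2.1, 3.1 and 3.3 of RD, together with their nondegeneracy condition $V_0>0$, imply our Assumptions 2.1, 3.1, 3.2 and 3.4(a). Let $\omega$ denote the modulus of continuity of $\theta_0$.

**Theorem 3.5 (Oracle inequality).** *Let Assumptions 2.1 and 3.1–3.4 hold. Let $d\in\{d_E,d_A,d_I\}$ and $d_*=\inf_{H_n}d$. For every $\epsilon>0$, almost surely for all large $n$,*
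$$d(\hat h)\le\{1+C_d\,\omega(n^{-\delta})\}\,d_*+n^{\epsilon}\Big\{\sqrt{d_*/n}+d_*^{3/2}\Big\},\tag{1}$$
*where $C_d$ is a constant and $C_d=0$ for $d=d_E$. In particular $d(\hat h)/d_*\to1$ almost surely. If $H_n$ contains a point of exact order $n^{-1/2}$, then almost surely for all large $n$,*
$$\sqrt{d_E(\hat h)}\le\inf_{h\in H_n}\sqrt{d_E(h)}+n^{-1/2+\epsilon}.\tag{2}$$

**Remark 3.6.** For general sets $H_n$, the term $\sqrt{d_*/n}$ has the right order. In Section 6.5 we show that the regret can be of this size with probability bounded away from zero.

For smooth curves and an interval of bandwidths the regret is much smaller. Put $\mu_K=\int K^2$ and $d_K=\int x^2K(x)\,dx$.

**Assumption 3.7 (Bias expansion).** $K$ is symmetric and $\Lambda(u)=u$. The derivative $\partial_v^2\nabla L(v,\theta)$ exists and is continuous in $(v,\theta)$. With $b(v,u)=\partial_v^2\nabla L(v,\theta_0(u))$ and $b(u)=b(u,u)$, we have $B_0:=\int_0^1b'Wb\,du>0$. For large $n$,
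$$H_n\supset J_n:=[h_0/2,2h_0],\qquad\text{where } h_0=\Big(\frac{\mu_KV_0}{d_K^2B_0\,n}\Big)^{1/5}.$$

RD obtain the differentiability of the expected score from their Assumption 3.7 (see their Lemma 6.3). We assume only this property. Define
$$b_h(u)=\int K(x)\nabla L(u+hx,\theta_0(u))\,dx,\qquad B(h)=\int b_h'Wb_h\,du,\qquad d_M(h)=\frac{\mu_KV_0}{nh}+B(h).$$
Let $h_M$ minimize $d_M$ on $J_n$. We shall see that $h_M$ is unique for large $n$ and that $h_M/h_0\to1$.

To describe the limit, put
$$S_0=\int_0^1\operatorname{tr}\{(W\Sigma)^2\}\,du,\qquad B_1=\int_0^1b'W\Sigma Wb\,du,\qquad\dot\varphi(y)=\frac{d}{dy}\{y\varphi(y)\}.$$
Let $G(\varphi)$ be a centred Gaussian process, indexed linearly by the even functions $\varphi\in L^2(\mathbb R)$, with variance $2S_0\int\varphi^2$. Let $G_0\sim N(0,\mu_KV_0B_1/B_0)$ be independent of $G$.

**Theorem 3.8 (Limit laws of the regret and the bandwidth).** *Let Assumptions 2.1, 3.1–3.4 and 3.7 hold, and let $n\tau_n\to0$. Let $d\in\{d_E,d_A,d_I\}$, and let $h^*\in H_n$ satisfy $d(h^*)\le d_*+\tau_n$. Then, jointly,*
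$$h_0^{-1/2}\Big(\frac{\hat h}{h_M}-1\Big)\Rightarrow\frac{2G(K*\dot K-\dot K)}{5\mu_KV_0},\qquad h_0^{-1/2}\Big(\frac{h^*}{h_M}-1\Big)\Rightarrow\frac{2\{G(K*\dot K)-G_0\}}{5\mu_KV_0},$$
*and*
$$n\{d(\hat h)-d_*\}\Rightarrow\frac{2\{G(\dot K)-G_0\}^2}{5\mu_KV_0}\ \sim\ \frac25\Big(\frac{B_1}{B_0}+\frac{2S_0\int\dot K^2}{\mu_KV_0}\Big)\chi_1^2.\tag{3}$$

Note that $h_0^{-1/2}$ is a constant times $n^{1/10}$. The limits are nondegenerate. Indeed $S_0>0$ because $V_0>0$, and Fourier transformation shows that none of $\dot K$, $K*\dot K$ and $K*\dot K-\dot K$ vanishes.

**Corollary 3.9.** *Suppose in addition that $w$ is an indicator function and $\Sigma=\nu V$ for a constant $\nu$. Then the limit in (3) is*
$$\frac{2\nu}5\Big(1+\frac{2}{\mu_K}\int x^2K'(x)^2dx\Big)\chi_1^2 .$$
*For the Epanechnikov kernel this equals $\frac85\nu\chi_1^2$.*

We turn to the conjecture of RD, which we read as a statement about the relative error $\hat h/h_0-1$. Put
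$$\Omega(y)=\int|b(u+y)-b(u)|^2_{W(u)}\,du .$$

**Theorem 3.10 (Centring at $h_0$).** *In the situation of Theorem 3.8, let $\partial_v^2\nabla L(v,\theta)$ be Lipschitz in $\theta$, uniformly in $v$. Then $n^{1/10}(\hat h/h_0-1)$ converges to a centred normal law if and only if*
$$h^{-3/2}\int_{-h}^h\Omega(y)\,dy\to0\qquad(h\downarrow0).\tag{4}$$
*If the expression in (4) tends to infinity, then $n^{1/10}(\hat h/h_0-1)\to\infty$ in probability.*

Condition (4) holds if $b$ is Hölder continuous with an exponent greater than $1/4$. Example 4.2 shows that this exponent is sharp.

The last result shows that $m=0$ does not suffice for general scores. It is the counterpart of the regression results of Altman (1990), Hart (1991) and Chu and Marron (1991).

**Proposition 3.11 (Correlated scores).** *Let Assumptions 2.1, 3.1–3.3 and 3.7 hold with $H_n=I_n$, $\delta<1/5$ and $m=0$. Put*
$$\kappa=\int_0^1\operatorname{tr}\{W(\Sigma-\Gamma_0)\}\,du,\qquad x_0=\Big(1-\frac{2K(0)\kappa}{\mu_KV_0}\Big)_+^{1/5}.$$
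*Then almost surely $\hat h/h_0\to x_0$ and $d(\hat h)/d_*\to(4/x_0+x_0^4)/5\in[1,\infty]$. Thus $\hat h$ is asymptotically optimal if and only if $K(0)\kappa=0$.*

### 3.1. Proofs

We state four lemmata and deduce the results above from them. From now on Assumptions 2.1 and 3.1–3.3 are in force. Put
$$N=nh,\qquad k_{st}=N^{-1}K((t-s)/N),\qquad \mathbb E_0Y=Y-\mathbb EY,$$
$$\tilde\ell_t(\theta)=\ell(\tilde Y_t(u_t),\theta),\qquad f_t=\tilde\ell_t-L_t,\qquad\xi_t=\xi_t(u_t)=\nabla f_t(\theta_t).$$
For $u_s\in[\gamma/2,1-\gamma/2]$, let $\bar\theta_s$ minimize $\sum_tk_{st}L_t(\theta)$, and put $\beta_s=\bar\theta_s-\theta_s$. Extend $\Lambda$ by constants outside $[0,1]$, and let $\bar\omega(h)=\sup_u\{\Lambda(u+h)-\Lambda(u-h)\}$. The sizes of the loss and of the remainders are described by
$$r=r(h)=\frac{\mu_KV_0}N+\big\langle|\beta_s|^2_{V_s}\big\rangle,\qquad R=R(h)=r^{3/2}+\{\bar\omega(h)+N^{-1/4}\}\sqrt{\frac rn}+\frac{n^{-1/3}}N .$$

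We write $a\lesssim b$ for $a\le Cb$. We write $X(h)=\tilde O(a(h))$ if, for every $\epsilon>0$, the probability that $|X(h)|>n^\epsilon a(h)$ for some $h$ in the range considered decreases faster than any power of $n$. By the Borel–Cantelli lemma, such a bound holds almost surely for large $n$.

**Lemma 3.12.** *On $I_n$ we have $\max_s|\beta_s|\lesssim\omega(h)$ and $N^{-1}\lesssim r\lesssim N^{-1}+h$. For $d\in\{d_E,d_A,d_I\}$,*
$$\sup_{I_n}|d/r-1|\to0\ \text{ a.s.},\qquad|d-d_E|\le Cr\max_s|\beta_s|+\tilde O(R).$$

The next lemma is the central one. Put $CV_0=\langle\ell_{s,n}(\theta_s)\rangle$, which does not depend on $h$, and
$$T(h)=\big\langle f_s(\bar\theta_s)-f_s(\theta_s)\big\rangle,\qquad Q(\varphi,h)=\frac1{nN}\sum_{s,t=1}^n\varphi\Big(\frac{t-s}N\Big)\xi_s'W_s\xi_t .$$

**Lemma 3.13.** *For both choices of $m$, on $I_n$,*
$$CV(h)-CV_0=\tfrac12d_E(h)+T(h)-\mathbb E_0Q(K,h)-\frac{\kappa_n(h)}N+\tilde O(R),$$
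*and $T(h)$ and $\mathbb E_0Q(K,h)$ are $\tilde O(\sqrt{r/n})$. Here $\kappa_n$ is deterministic. It vanishes under Assumption 3.4. For $m=0$ and general scores it converges to $K(0)\kappa$ uniformly on $I_n$.*

We call a process $X(h)$, $h\in J_n$, *regular of size $a$* if it has continuous paths and, for every $q$,
$$\|X(h)\|_q\le C_qa,\qquad\|X(h)-X(h')\|_q\le C_qa\,|\log(h/h')| .$$
Put $\zeta_s=\sum_tk_{st}\xi_t$ and
$$P_1(h)=\big\langle b_h(u_s)'V_s^{-1}\zeta_s\big\rangle,\qquad P_2(h)=\big\langle b_h(u_s)'V_s^{-1}\xi_s\big\rangle .$$

**Lemma 3.14.** *Under Assumption 3.7, uniformly on $I_n$,*
$$r(h)=(1+o(1))\Big\{\frac{\mu_KV_0}{nh}+\frac{h^4}4d_K^2B_0\Big\}.\tag{5}$$
*If Assumption 3.4 also holds, then on $J_n$, for $d\in\{d_E,d_A,d_I\}$,*
$$d=d_M+\mathbb E_0Q(K*K,\cdot)+2P_1+U+\tilde O(n^{-11/10}),$$
$$2(CV-CV_0)=d_M+\mathbb E_0Q(K*K-2K,\cdot)+2P_1-2P_2+U+\tilde O(n^{-11/10}).$$
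*The centred quadratic forms and $P_1,P_2$ are regular of size $n^{-9/10}$, and $U$ is regular of size $n^{-1}$.*

**Lemma 3.15.** *Let Assumption 3.7 hold and put $h(x)=h_M\exp(x\sqrt{h_0})$. Jointly for finitely many $x\in\mathbb R$, for $i=1,2$, and for finitely many even Lipschitz functions $\varphi$ with compact support,*
$$n\,\mathbb E_0\{Q(\varphi,h(x))-Q(\varphi,h_M)\}\Rightarrow-xG(\dot\varphi),\qquad n\{P_i(h(x))-P_i(h_M)\}\Rightarrow xG_0 .$$

*Proof of Theorem 3.5.* We may assume $\epsilon<\delta/2$. Let $\pi(x)=\sqrt{x/n}+x^{3/2}$. We have $n^{-1/3}/N\lesssim rn^{-1/4}$, which is the geometric mean of the two terms of $\pi(r)$. Together with the bounds on $r$ in Lemma 3.12, this gives
$$R+n^{-1}\lesssim\pi(r)\lesssim n^{-\delta/2}r\qquad\text{on }I_n.\tag{6}$$
By Lemmas 3.12 and 3.13, almost surely for large $n$ and all $h\in I_n$,
$$|2(CV(h)-CV_0)-d(h)|+2\tau_n\le C\omega(n^{-\delta})d(h)+n^{\epsilon/2}\pi(d(h))=:e(h),$$
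where $C=0$ for $d=d_E$. The definition of $\hat h$ therefore yields
$$d(\hat h)\le d(h)+e(h)+e(\hat h)\qquad(h\in H_n).$$
Since $e/d\to0$ uniformly, it follows that $d(\hat h)\le2d(h)$, and hence $e(\hat h)\le3e(h)$. Letting $d(h)$ decrease to $d_*$ proves (1) and the convergence of the ratio.

If $H_n$ contains a point of order $n^{-1/2}$, then $d_*\lesssim n^{-1/2}$ by Lemma 3.12. Thus $d_*^{3/2}\lesssim\sqrt{d_*/n}$, and (2) follows from (1) with $\epsilon/2$ in place of $\epsilon$. ∎

*Proof of Theorem 3.8.* Since $K$ is symmetric and $\nabla L(u,\theta_0(u))=0$, differentiation under the integral gives, uniformly on the support of $w$ as $h\to0$,
$$b_h=\tfrac12h^2\{d_Kb+o(1)\},\qquad\partial_hb_h=h\{d_Kb+o(1)\},\qquad\partial_h^2b_h=d_Kb+o(1).\tag{7}$$
Hence, uniformly on $J_n$,
$$\frac{\partial d_M}{\partial\log h}=\frac{\mu_KV_0}{nh_0}\Big\{\frac{h^4}{h_0^4}-\frac{h_0}h+o(1)\Big\},\qquad\frac{\partial^2d_M}{(\partial\log h)^2}=\frac{\mu_KV_0}{nh_0}\Big\{\frac{4h^4}{h_0^4}+\frac{h_0}h+o(1)\Big\}.$$
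So $h_M$ is unique and interior, and $h_M/h_0\to1$. The function $n\{d_M(h(x))-d_M(h_M)\}$ is at least $cx^2$ whenever $h(x)\in J_n$, for some $c>0$. It converges to $\frac52\mu_KV_0x^2$ locally uniformly.

Theorem 3.5, Lemma 3.12 and (5) imply that $\hat h/h_0\to1$ and $h^*/h_0\to1$ almost surely. Write $\hat h=h(\hat x)$ and $h^*=h(x^*)$. Up to $o(1)$, the points $\hat x$ and $x^*$ minimize
$$\mathcal C_n(x)=2n\{CV(h(x))-CV(h_M)\}\qquad\text{and}\qquad\mathcal D_n(x)=n\{d(h(x))-d(h_M)\}.$$
By Lemma 3.14, each of these processes equals $n\{d_M(h(x))-d_M(h_M)\}+Y_n(x)+o_P(1)$, uniformly for $h(x)\in J_n$. Here $Y_n$ is continuous and $Y_n(0)=0$. Since $n\cdot n^{-9/10}\sqrt{h_0}$ is bounded, $\|Y_n(x)-Y_n(x')\|_2\lesssim|x-x'|$.

By Kolmogorov's criterion, $Y_n$ is tight in $C[-a,a]$ for each $a$. Dyadic chaining gives
$$\Big\|\sup_{|x|\le a}|Y_n(x)|\Big\|_2\lesssim\sum_{j\ge0}2^{j/2}a2^{-j}\lesssim a .$$
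Summing over dyadic shells, we get $\|\sup_{|x|\ge a}|Y_n(x)|/x^2\|_2\lesssim1/a$. As the drift is at least $cx^2$, both $\hat x$ and $x^*$ are $O_P(1)$.

For $\varphi=K*K$ we have $\dot\varphi=2K*\dot K$. Lemma 3.15 and tightness now give, jointly and locally uniformly,
$$\mathcal C_n(x)\Rightarrow\tfrac52\mu_KV_0x^2-2xG(K*\dot K-\dot K),\qquad\mathcal D_n(x)\Rightarrow\tfrac52\mu_KV_0x^2-2x\{G(K*\dot K)-G_0\}.$$
Hence $(\hat x,x^*)$ converges to the pair of vertices of these parabolas. This proves the first two limits. Finally, $n\{d(\hat h)-d_*\}=\mathcal D_n(\hat x)-\mathcal D_n(x^*)+o(1)$ converges to $\frac52\mu_KV_0$ times the squared distance between the vertices, which is (3). ∎

*Proof of Corollary 3.9.* Here $B_1=\nu B_0$ and $S_0=\nu V_0$. Integration by parts gives $\int\dot K^2=\int x^2K'(x)^2dx$. For $K(x)=\frac32(1-4x^2)_+$ this integral is $9/5$, and $\mu_K=6/5$. ∎

*Proof of Theorem 3.10.* Define the even nonnegative functions
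$$K_1(z)=\int_{|z|}^\infty xK(x)\,dx,\qquad K_2(z)=\int_{|z|}^\infty(x-|z|)K(x)\,dx .$$
Their integrals are $d_K$ and $d_K/2$. Taylor's formula with integral remainder gives
$$\partial_hb_h(u)=h\int K_1(z)b(u+hz,u)\,dz,\qquad b_h(u)=h^2\int K_2(z)b(u+hz,u)\,dz .$$
Since $\theta_0$ is Lipschitz (Section 6.3), $b(u+hz,u)=b(u+hz)+O(h)$. Therefore
$$\frac{B'(h)}{h^3}=\iint K_1(z)K_2(z')\int2\,b(u+hz)'W(u)b(u+hz')\,du\,dz\,dz'+O(h).$$
We use $2x'Wy=|x|_W^2+|y|_W^2-|x-y|_W^2$ and shift $u$ in each of the three integrals. A shift costs $O(h)$, because $W$ has bounded variation. We obtain
$$\frac{B'(h)}{h^3}=d_K^2B_0-\bar\Omega(h)+O(h),\qquad\bar\Omega(h)=\int(K_1*K_2)(z)\,\Omega(hz)\,dz .$$
The equation $d_M'(h_M)=0$ says that $(h_0/h_M)^5=B'(h_M)/(d_K^2B_0h_M^3)$. Thus
$$\frac{h_M}{h_0}-1=(1+o(1))\frac{\bar\Omega(h_M)}{5d_K^2B_0}+O(h_0).$$
By Theorem 3.8, there is a centred normal limit exactly when $\bar\Omega(h_M)/\sqrt{h_M}\to0$. If this ratio tends to infinity, so does $n^{1/10}(\hat h/h_0-1)$ in probability.

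The function $K_1*K_2$ is continuous, nonnegative, positive at zero and supported in $[-1,1]$. With $F(h)=\int_{-h}^h\Omega$, we therefore have $cF(ch)\le h\bar\Omega(h)\le CF(h)$. Since $F$ is monotone and $h_M\sim h_0$, the condition along the sequence $h_M$ is equivalent to (4). The lower bound also gives the last assertion. ∎

*Proof of Proposition 3.11.* Put $a=1-2K(0)\kappa/(\mu_KV_0)$ and $x=h/h_0$. By Lemmas 3.12 and 3.13, (5) and (6), almost surely and uniformly on $I_n$,
$$2(CV(h)-CV_0)=\frac{\mu_KV_0}{nh_0}\Big\{\frac{a+o(1)}x+\frac{1+o(1)}4x^4\Big\}.$$
If $a>0$, this gives $\hat h/h_0\to a^{1/5}$. If $a\le0$, fix $c>0$. For $x\ge c$ the bracket is at least $a/c+c^4/4-o(1)$, and $a/c+c^4/4$ is strictly larger than the limit of the bracket at $x=c/2$. Hence $\hat h/h_0\to0$. The limit of $d(\hat h)/d_*$ follows from Lemma 3.12 and (5). ∎

## 4. Examples

Theorem 3.5 applies to the models for which RD verify their assumptions, namely tvARMA processes and their conditional mean and conditional variance processes. The following examples illustrate the other results.

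**Example 4.1 (tvARMA processes).** Consider Example 4.1 of RD with the Gaussian likelihood and $\theta_0\in C^2[0,1]$. If $\mathsf f_\theta$ is the ARMA spectral density, then
$$L(v,\theta)=\frac1{4\pi}\int_{-\pi}^\pi\Big\{\log\mathsf f_\theta(\lambda)+\frac{\mathsf f_{\theta_0(v)}(\lambda)}{\mathsf f_\theta(\lambda)}\Big\}d\lambda+\log2\pi .$$
So the smoothness conditions of Theorems 3.8 and 3.10 hold. For Gaussian innovations $\Sigma=V$. If $B_0>0$, Corollary 3.9 therefore applies with $\nu=1$.

**Example 4.2 (Failure of the centring $h_0$).** Let $X_{t,n}=\theta_0(t/n)X_{t-1,n}+\varepsilon_t$ with standard normal $\varepsilon_t$ and $X_{0,n}=0$. Take $\ell(z,\theta)=\frac12(z_1-\theta z_2)^2$, $\Theta=[-\frac12,\frac12]$, $w=1_{[1/4,3/4]}$ and
$$\theta_0(u)=\sum_{j\ge1}2^{-(2+\alpha)j}\cos(2\pi2^ju),\qquad0<\alpha\le\tfrac14 .$$
The second derivative $\theta_0''$ is a Weierstrass function, which is Hölder continuous with exponent $\alpha$. We have $\nabla L(v,\theta)=(\theta-\theta_0(v))/(1-\theta_0(v)^2)$, and so
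$$b=-\frac{\theta_0''}{1-\theta_0^2}-\frac{4\theta_0(\theta_0')^2}{(1-\theta_0^2)^2}.$$
By orthogonality, for small $y$,
$$\int_{1/4}^{3/4}|\theta_0''(u+y)-\theta_0''(u)|^2du=16\pi^4\sum_{j\ge1}4^{-\alpha j}\sin^2(\pi2^jy)\ge c|y|^{2\alpha}.$$
For the inequality, keep one $j$ with $2^j|y|\in[\frac14,\frac12]$. All other factors in $b$ are Lipschitz, so $\Omega(y)\ge c'|y|^{2\alpha}$ for small $y$. This also forces $B_0>0$, since otherwise $\Omega(y)=O(|y|)$.

Thus (4) fails for $\alpha=1/4$. For $\alpha<1/4$ we even have $n^{1/10}(\hat h/h_0-1)\to\infty$ in probability. The limit laws of Theorem 3.8 hold in both cases.

**Example 4.3 (Model misspecification).** Apply the same $\ell$, with $\Theta=[-1,1]$, to the Gaussian tvMA(1) process $X_{t,n}=\varepsilon_t+a(t/n)\varepsilon_{t-1}$. Let $a\in C^2[0,1]$ be such that $B_0>0$. Then $V=1+a^2$ and $\theta_0=a/(1+a^2)$. The formula for Gaussian fourth moments gives
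$$\Gamma_0=V^2(1-\theta_0^2),\qquad\Gamma_{\pm1}=-V^2\theta_0^2(1-2\theta_0^2),\qquad\Gamma_j=0\quad(|j|\ge2).$$
Since $|\theta_0|\le\frac12$, we get $-V_0/2\le\kappa<0$. For the Epanechnikov kernel, the selector with $m=0$ therefore oversmooths and is not asymptotically optimal. Its limiting loss ratio is below $1.07$, which is consistent with the good behaviour that RD observed in a similar simulation. With $m=\lfloor\sqrt{nh}\rfloor$, the regret is of order $1/n$.

## 5. Concluding remarks

For smooth curves the best attainable loss is of order $n^{-4/5}$, and cross validation exceeds it by an amount of order $n^{-1}$. The limit laws are the same for both choices of $m$. Protection against misspecification therefore has no cost at this order.

We have kept the assumption of RD that all moments exist. Their questions about unweighted quadratic loss, local bandwidths and selectors with rate $n^{1/2}$ are not addressed here.

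## 6. Proofs

Constants may depend on $q$, but not on $n$, $h$ or the time indices. The index $s$ ranges over $u_s\in[\gamma/2,1-\gamma/2]$, and $n$ is large. Vectors and matrices are treated componentwise.

At a fixed $h$ we write $X\prec a$, or $X=O_\prec(a)$, if $\mathbb P(|X|>n^\epsilon a)$ decreases faster than any power of $n$ for each $\epsilon>0$, uniformly in $h$ and the indices. By Markov's inequality, this holds if $\|X\|_q\lesssim a$ for all $q$. Such bounds may be multiplied, and polynomially many of them may be added.

For an $\mathcal F_t$-measurable $Y$, we write $Y=O_t(a)$ if $\mathbb EY=0$ and, for all $q$ and $j\ge0$,
$$\|Y\|_q\lesssim a,\qquad\|D_{t-j}Y\|_q\lesssim a\psi(j).$$

### 6.1. Standard approximations

**Lemma 6.1.** *Let $0\le i\le3$.*

1. *$\mathbb E_0\nabla^i\ell(\tilde Y_t(u),\theta)=O_t(1)$ uniformly in $u,\theta$. If $i\le2$ and the segment from $\theta$ to $\theta'$ lies in $\Theta$, then $\nabla^if_t(\theta)-\nabla^if_t(\theta')=O_t(|\theta-\theta'|)$.*
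2. *The suprema and Lipschitz constants of $\nabla^i\tilde\ell_t$ and $\nabla^i\ell_{t,n}$ on $\Theta$ have bounded moments of every order.*
3. *$\|\nabla^i\ell(\tilde Y_0(u),\theta)-\nabla^i\ell(\tilde Y_0(v),\theta)\|_q\lesssim|\Lambda(u)-\Lambda(v)|$.*
4. *The variables $e_t=\max_{i\le3}\sup_\theta|\nabla^i(\ell_{t,n}-\tilde\ell_t)(\theta)|$ satisfy $\sum_{t=1}^n\|e_t\|_q\lesssim1$.*

*Proof.* Part 2 follows directly from Assumption 3.2(1). If the coordinates of two random sequences $Y,Y'$ have bounded moments of every order, the same assumption and Hölder's inequality give
$$\Big\|\sup_\theta|g(Y,\theta)-g(Y',\theta)|\Big\|_q\lesssim\sum_j\chi_j\|Y_j-Y_j'\|_{2q}.$$
This proves part 3. Since $\psi*\psi\lesssim\psi$, it also proves the first claim of part 1. The second claim follows by integrating $\nabla^{i+1}f_t$ along the segment. Finally,
$$\|e_t\|_q\lesssim\sum_{j\le t}\chi_j\big\{\|X_{t-j+1,n}-\tilde X_{t-j+1}(u_{t-j+1})\|_{2q}+\Lambda(u_t)-\Lambda(u_{t-j+1})\big\}+\sum_{j>t}\chi_j .$$
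The sum over $t$ is at most $C\sum_jj\chi_j<\infty$. ∎

We shall also use $\iota_{s,j}=\min\{\psi(j),|\Lambda(u_{s+j})-\Lambda(u_s)|\}$. Splitting the sum at $|j|=n^{1/3}$ gives
$$\sum_j\langle\iota_{s,j}\rangle\lesssim\sum_j\min\{\psi(j),|j|/n\}\lesssim n^{-1/3}.\tag{8}$$

### 6.2. Moment inequalities

Let $I$ be an interval of integers. Summation by parts and Hölder's inequality give, for arbitrary random variables $x_s,y_s$,
$$\Big\|\sum_{s\in I}x_sy_s\Big\|_q\le\max_{I'\subset I}\Big\|\sum_{s\in I'}x_s\Big\|_{2q}\Big(\max_{s\in I}\|y_s\|_{2q}+\sum_{s,s+1\in I}\|y_{s+1}-y_s\|_{2q}\Big),\tag{9}$$
where $I'$ runs over subintervals. The next lemma is close to Lemma C.1(i),(ii) of RD, which builds on Xiao and Wu (2012) and also uses summation by parts. We include a short proof.

**Lemma 6.2.**

1. *If $Y_t=O_t(y_t)$, then $\|\sum_tY_t\|_q\lesssim(\sum_ty_t^2)^{1/2}$.*
2. *If $Y=O_s(1)$ and $Y'=O_t(1)$, then $|\mathbb EYY'|\lesssim\psi(s-t)$.*
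3. *Let $Y_s=O_s(1)$. For each $t$, let $U_{s,t}=O_t(1)$ be given for $s$ in an interval, with $U_{s+1,t}-U_{s,t}=O_t(z_{s,t})$ and $\sum_sz_{s,t}\lesssim1$. Then, for deterministic $a_{st}$,*
$$\Big\|\mathbb E_0\sum_{s,t}a_{st}Y_sU_{s,t}\Big\|_q\lesssim\Big(\sum_{s,t}a_{st}^2\Big)^{1/2}.$$

*Parts 1 and 3 remain true if $\psi$ is replaced by any summable sequence.*

*Proof.* Martingale differences $M_j$ satisfy $\|\sum M_j\|_q^2\le(q-1)\sum\|M_j\|_q^2$ for $q\ge2$ (Rio, 2009, Theorem 2.1). For a function $F$ of the innovations, $\mathbb E_0F$ is the sum of the martingale differences $\mathbb E[D_jF|\mathcal F_j]$. Hence
$$\|\mathbb E_0F\|_q^2\le(q-1)\sum_j\|D_jF\|_q^2.\tag{10}$$
Part 1 follows from $\|D_j\sum_tY_t\|_q\lesssim\sum_t\psi(t-j)y_t$ and Young's inequality. Orthogonality of the martingale differences gives $|\mathbb EYY'|\lesssim\sum_j\psi(s-j)\psi(t-j)$, which proves part 2.

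For the form $F$ in part 3,
$$D_jF=\sum_s(D_jY_s)\sum_ta_{st}U_{s,t}+\sum_t\sum_s(a_{st}Y_s^{*j})\,D_jU_{s,t}.$$
We bound the first inner sum by part 1. We bound the second by (9) and part 1, using that $(Y_s^{*j})_s$ has the law of $(Y_s)_s$. This gives
$$\|D_jF\|_q\lesssim\sum_s\psi(s-j)\Big(\sum_ta_{st}^2\Big)^{1/2}+\sum_t\psi(t-j)\Big(\sum_sa_{st}^2\Big)^{1/2}.$$
Now apply (10) and Young's inequality. ∎

### 6.3. Uniform convergence and local sums

By Lemma 6.1, $L$ and its first three derivatives in $\theta$ are jointly continuous. By compactness and uniqueness, $\theta_0$ is continuous. Moreover there is $c>0$ such that the ball of radius $c$ around $\theta_0(u)$ lies in $\Theta$, and $\nabla^2L(u,\cdot)$ is positive definite on it, uniformly in $u$. Outside any smaller ball of fixed radius, $L(u,\cdot)$ exceeds its minimum by an amount which is bounded away from zero.

Strong convexity and Lemma 6.1(3) give $|\theta_0(u)-\theta_0(v)|\lesssim|\Lambda(u)-\Lambda(v)|$, first for nearby points and then for all points by subdivision. The same bound holds for $V$. In particular $W$ has bounded variation.

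**Lemma 6.3.** *Let $\Phi$ be $L_{n,h}(u,\cdot)$ with $u\in[\gamma/2,1-\gamma/2]$, or the criterion defining $\hat\theta_s^-$, or $\sum_tk_{st}L_t$; in the last two cases put $u=u_s$. Outside an event whose probability decreases faster than any power of $n$, the following holds for all such $\Phi$ and all $h\in I_n$. The minimizer $\theta_\Phi$ is unique, $\nabla\Phi(\theta_\Phi)=0$, $\theta_\Phi-\theta_0(u)=o(1)$ uniformly, and*
$$|\theta_\Phi-\theta|\lesssim|\nabla\Phi(\theta)|\qquad\text{for }|\theta-\theta_0(u)|\le c.\tag{11}$$

*Proof.* The weights in $\Phi$ are $O(1/N)$, and their sum is $1+O(N^{-1/2})$. Let $i\le2$. Replacing $\ell_{t,n}$ by $\tilde\ell_t$ changes $\nabla^i\Phi$ by at most $CN^{-1}\sum_te_t\prec1/N$. After this replacement, the centred part of $\nabla^i\Phi(\theta)$ is $O_\prec(N^{-1/2})$ by Lemma 6.2(1), and its mean is $\nabla^iL(u,\theta)+O(\bar\omega(h)+N^{-1/2})$.

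For fixed $m$, these sums are Lipschitz in $(h,u,\theta)$ with a constant $O_\prec(n^C)$. A union bound over a polynomial grid shows that $\nabla^i\Phi-\nabla^iL(u,\cdot)=o(1)$ uniformly, outside an event of the stated kind. Then $\Phi$ attains its minimum near $\theta_0(u)$ and is uniformly strongly convex on the ball of radius $c$. This gives all the claims. ∎

Put $\bar\omega_s=\Lambda(u_s+h)-\Lambda(u_s-h)\le\bar\omega(h)$, so that $\langle\bar\omega_s^2\rangle\lesssim\langle\bar\omega_s\rangle\lesssim h$. We have $|\nabla L_t(\theta)|\lesssim|\theta-\theta_t|$ and $\sum_t|k_{s+1,t}-k_{st}|\lesssim1/N$. Hence (11) yields
$$|\beta_s|\lesssim\min\{\omega(h),\bar\omega_s\},\qquad|\bar\theta_{s+1}-\bar\theta_s|\lesssim\frac{\bar\omega(h)}N,\qquad\sup_{|u-u_s|\le1/n}|\hat\theta_h(u)-\hat\theta_s|\prec\frac1N.\tag{12}$$

**Uniformity in $h$.** Split $I_n$ into at most $n$ left-closed intervals on which $m$ is constant. Outside the exceptional event, (11) shows that on each of them all minimizers are Lipschitz in $h$ with a constant $O_\prec(n^C)$. The same is then true of $r$ and of all the explicit terms in Lemmas 3.12–3.14. The bounds in these lemmas are at least $n^{-2}$, and $\bar\omega$ is monotone. We may therefore round $h$ down to a sufficiently fine polynomial grid and take a union bound. Thus it suffices to prove each $\tilde O$ bound as an $O_\prec$ bound at a fixed $h$.

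By a *local sum* we mean a component $z_s$ of $\sum_tk_{st}\nabla^if_t(\bar\theta_s)$, where $i=1$ or $2$. We write $z_s=z_s^-+z_s^\circ$, where $z_s^\circ$ contains the terms with $|t-s|\le m$. Since $m\le\sqrt N$, Lemmas 6.1(1) and 6.2(1) and (12) give
$$\|z_s\|_q+\|z_s^-\|_q\lesssim N^{-1/2},\qquad\|z_s^\circ\|_q\lesssim N^{-3/4},\qquad\|z_{s+1}-z_s\|_q\lesssim N^{-3/2}.\tag{13}$$
By (12), the variables $U_{s,t}=\nabla^if_t(\bar\theta_s)$, $|s-t|\le N$, satisfy the conditions of Lemma 6.2(3).

**Lemma 6.4.** *Let $y_s,z_s$ be local sums, let $Y_s=O_s(1)$, and let $c_s$ be bounded and deterministic. Then*
$$\|\langle c_sY_sz_s^-\rangle\|_q\lesssim N^{-1},\qquad\|\langle c_sy_s^\circ z_s\rangle\|_q+\|\langle c_sY_sy_s^-z_s^-\rangle\|_q\lesssim N^{-3/2}.$$

*Proof.* Let $I$ be an interval of length at most $N$. By Lemma 6.2(2),(3), the sums of $w_sc_sY_sz_s^-$ and of $w_sc_sY_sz_s^\circ$ over $I$ are bounded in every $L^q$. The same holds for the sum of $w_sc_sy_s^\circ$, by Lemma 6.2(1), since it consists of $O(N)$ terms which are $O_t((m+1)/N)$.

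Cover the range of $s$ by $O(n/N)$ such intervals. The first bound follows. By (9) and (13), multiplying the summands by a local sum makes each of the three sums $O(N^{-1/2})$ in $L^q$. This proves the bound for $\langle c_sy_s^\circ z_s\rangle$. For the cubic term, write
$$Y_sy_s^-z_s^-=(Y_sy_s^-)z_s-(Y_sz_s^\circ)y_s+Y_sy_s^\circ z_s^\circ .$$
The first two terms have just been treated, and the third is $O(N^{-3/2})$ in $L^q$ by (13). ∎

### 6.4. Proofs of the expansions of Section 3

We first expand the estimators. Put
$$Z_s=\sum_tk_{st}\nabla f_t(\bar\theta_s),\qquad\tilde Z_s=\sum_tk_{st}\nabla^2f_t(\bar\theta_s),\qquad A_s=\sum_tk_{st}\nabla^2L_t(\bar\theta_s).$$
Let $A_s^-$ be the part of $A_s$ with $|t-s|>m$. Then $A_s=V_s+O(\bar\omega_s+1/N)$ and $A_s^-=A_s+O(N^{-1/2})$, so both have bounded inverses. Further put
$$g_s=\sum_{|t-s|\le m}k_{st}\nabla L_t(\bar\theta_s),\qquad E_s=\sum_{|t-s|>m}k_{st}\nabla(\ell_{t,n}-\tilde\ell_t)(\bar\theta_s).$$
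We have $E_s\prec1/N$ and $|g_s|\lesssim N^{-1/2}\{|\beta_s|+\Lambda(u_{s+m})-\Lambda(u_{s-m})\}$. Consequently
$$|g_s|\lesssim N^{-1/2},\qquad\langle|g_s|^2\rangle\lesssim\frac{r+m/n}N\lesssim r^2+\frac{N^{-1/2}}n,\qquad\sqrt r\,\langle|g_s|^2\rangle^{1/2}+\langle|g_s|^2\rangle\lesssim R.\tag{14}$$

Let $\Phi$ be the criterion defining $\hat\theta_s^-$. Since $\sum_tk_{st}\nabla L_t(\bar\theta_s)=0$,
$$\nabla\Phi(\bar\theta_s)=Z_s^--g_s+E_s,\qquad\nabla^2\Phi(\bar\theta_s)=A_s^-+\tilde Z_s^-+O_\prec(N^{-1}).$$
Also $\nabla^3\Phi(\bar\theta_s)=A_s^{(3)}+O_\prec(N^{-1/2})$ with a bounded deterministic tensor $A_s^{(3)}$, and the Lipschitz constant of $\nabla^3\Phi$ is $O_\prec(1)$.

By (11), $\hat\theta_s^--\bar\theta_s\prec N^{-1/2}$. Put $\Delta_s=-(A_s^-)^{-1}(Z_s^--g_s)$. A first order expansion of $\nabla\Phi(\hat\theta_s^-)=0$ gives $\hat\theta_s^--\bar\theta_s=\Delta_s+O_\prec(1/N)$. Inserting this into the second order expansion, we get
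$$\hat\theta_s^--\bar\theta_s=\Delta_s-(A_s^-)^{-1}\big\{E_s+\tilde Z_s^-\Delta_s+\tfrac12A_s^{(3)}[\Delta_s,\Delta_s]\big\}+O_\prec(N^{-3/2}).\tag{15}$$
The first order argument applies to the full criterion as well, and yields
$$\hat\theta_s-\bar\theta_s=-A_s^{-1}Z_s+O_\prec(N^{-1}),\qquad\hat\theta_s^--\hat\theta_s=A_s^{-1}(Z_s^\circ+g_s)+O_\prec(N^{-1}).\tag{16}$$

*Proof of Lemma 3.12.* The bounds on $\beta_s$ and $r$ follow from (12). They imply (6).

We next study the variance term. Let $\bar K(y)=\int K(x)K(x+y)\,dx$. Then $\sum_{s\in\mathbb Z}k_{st}k_{st'}=N^{-1}\bar K((t'-t)/N)+O(N^{-2})$, and the error vanishes for $|t-t'|>N$. Lemma 6.2 gives
$$\big\langle|\zeta_s|^2_{V_s^{-1}}\big\rangle=Q(\bar K,h)+Q^\circ(h)+O_\prec(N^{-2}),\tag{17}$$
where, with $W=0$ outside $[0,1]$,
$$Q^\circ(h)=\frac1n\sum_{t,t'}\xi_t'\Big\{\sum_{s\in\mathbb Z}k_{st}k_{st'}(W_s-W_t)\Big\}\xi_{t'}.$$
Let $o_t$ be the oscillation of $W$ on $[u_t-h,u_t+h]$. Then $\sum_t(o_t+o_t^2)\lesssim N$. The matrix in braces is $O(o_t/N)$ and vanishes for $|t-t'|>N$. Hence $\|Q^\circ(h)\|_q\lesssim1/n$ by Lemma 6.2(2),(3).

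Lemma 6.2(3) also gives $\mathbb E_0Q(\bar K,h)\prec(nN)^{-1/2}$. For the mean we use
$$\mathbb E\xi_{s+j}\xi_s'=\Gamma_j(u_s)+O(\iota_{s,j}),\qquad\bar K(j/N)=\mu_K+O(|j|/N).$$
The functions $\Gamma_j$ are $O(\psi(j))$ and have uniformly bounded variation. So the Riemann sum of $\operatorname{tr}(W\Gamma_j)$ has error $O(\min\{1/n,\psi(j)\})$. With (8), we obtain
$$\mathbb EQ(\bar K,h)=\frac{\mu_KV_0}N+O\Big(\frac1{N^2}+\frac{n^{-1/3}}N\Big).\tag{18}$$

By Lemmas 6.1(1) and 6.2(1), $Z_s-\zeta_s\prec\bar\omega_sN^{-1/2}$. Thus (16) gives
$$\hat\theta_s-\theta_s=\beta_s-V_s^{-1}\zeta_s+O_\prec(N^{-1}+\bar\omega_sN^{-1/2}).$$
The weighted root mean square of the remainder is $O_\prec(n^{-\delta/2}\sqrt r)$. Lemma 6.2(1) and Young's inequality give $\langle\beta_s'\zeta_s\rangle\prec\sqrt{r/n}$. Together with (17) and (18), this shows $d_A-r\prec n^{-\delta/2}r$.

By Taylor's formula,
$$|d_E-d_A|\lesssim\langle|\hat\theta_s-\theta_s|^3\rangle\lesssim r\max_s|\beta_s|+O_\prec(N^{-3/2}).$$
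To compare $d_I$ with $d_A$, we replace $w,V,\theta_0$ on each cell $(u_{s-1},u_s]$ by their values at $u_s$. These functions have bounded variation, and $\hat\theta_h-\theta_0\prec\bar\omega(h)+N^{-1/2}$ uniformly. So the error is $O_\prec(\{\bar\omega(h)+N^{-1/2}\}/n)$. We then replace $\hat\theta_h(u)$ by $\hat\theta_s$, which costs $O_\prec(\sqrt r/N)$ by (12). Hence $d_I-d_A\prec R$. In view of (6), all assertions follow. ∎

*Proof of Lemma 3.13.* Since $f_s(\bar\theta_s)-f_s(\theta_s)=O_s(|\beta_s|)$, the bounds on $T$ and $\mathbb E_0Q$ follow from Lemma 6.2. We decompose
$$CV-CV_0-\tfrac12d_E-T=\mathrm I+\mathrm{II}+\mathrm{III},$$
where
$$\mathrm I=\big\langle(\ell_{s,n}-\tilde\ell_s)(\hat\theta_s^-)-(\ell_{s,n}-\tilde\ell_s)(\theta_s)\big\rangle,\qquad\mathrm{II}=\big\langle L_s(\hat\theta_s^-)-L_s(\hat\theta_s)\big\rangle,\qquad\mathrm{III}=\big\langle f_s(\hat\theta_s^-)-f_s(\bar\theta_s)\big\rangle .$$

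*Step 1: the term* I. By Lemma 6.1(4),
$$|\mathrm I|\prec\frac{\bar\omega(h)+N^{-1/2}}n\lesssim R.$$

*Step 2: the term* II. By (13), (14) and (16), $\langle|\hat\theta_s^--\hat\theta_s|^2\rangle\prec R$. Moreover
$$\nabla L_s(\hat\theta_s)=\nabla L_s(\bar\theta_s)-\nabla^2L_s(\bar\theta_s)A_s^{-1}Z_s+O_\prec(N^{-1}),\qquad|\nabla L_s(\bar\theta_s)|\lesssim|\beta_s|,$$
so that $\langle|\nabla L_s(\hat\theta_s)|^2\rangle\prec r$. We expand $L_s$ at $\hat\theta_s$ and use (14), (16) and the Cauchy–Schwarz inequality. This gives
$$\mathrm{II}=\big\langle\nabla L_s(\bar\theta_s)'A_s^{-1}Z_s^\circ\big\rangle-\big\langle Z_s'A_s^{-1}\nabla^2L_s(\bar\theta_s)A_s^{-1}Z_s^\circ\big\rangle+O_\prec(R).$$
The second average is $O_\prec(N^{-3/2})$ by Lemma 6.4. The first is a sum over $t$ of terms which are $O_t\big((nN)^{-1}\sum_{|s-t|\le m}w_s|\beta_s|\big)$. By Lemma 6.2(1) and Young's inequality it is $O_\prec(N^{-1/2}\sqrt{r/n})$. Thus $\mathrm{II}\prec R$.

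*Step 3: reduction of* III *to a quadratic form.* Put $Y_s=\nabla f_s(\bar\theta_s)$. By Taylor's formula and (15),
$$\mathrm{III}=-F+\big\langle Y_s'(A_s^-)^{-1}g_s\big\rangle-\big\langle Y_s'(A_s^-)^{-1}E_s\big\rangle+F_3+O_\prec(N^{-3/2}),$$
where $F=\langle Y_s'(A_s^-)^{-1}Z_s^-\rangle$ and
$$F_3=\Big\langle\tfrac12\Delta_s'\nabla^2f_s(\bar\theta_s)\Delta_s-Y_s'(A_s^-)^{-1}\big\{\tilde Z_s^-\Delta_s+\tfrac12A_s^{(3)}[\Delta_s,\Delta_s]\big\}\Big\rangle .$$

The term with $g_s$ is $O_\prec(n^{-1/2}\langle|g_s|^2\rangle^{1/2})$ by Lemma 6.2(1), and hence $O_\prec(R)$ by (14).

In the term with $E_s$ we fix $t$ and apply (9) to the sum over $|s-t|\le N$. The partial sums of $w_sk_{st}1_{\{|t-s|>m\}}(A_s^-)^{-1}Y_s$ are $O(N^{-1/2})$ in $L^{2q}$. By (12), the size and the total variation of $s\mapsto\nabla(\ell_{t,n}-\tilde\ell_t)(\bar\theta_s)$ in $L^{2q}$ are $O(\|e_t\|_{2q})$. Summing over $t$, we see that this term is $O_\prec(n^{-1}N^{-1/2})=O_\prec(R)$.

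The term $F_3$ is a finite sum of averages. Each contains a bounded deterministic factor, a factor $O_s(1)$, and two further factors which are components of $Z_s^-$, $\tilde Z_s^-$ or $g_s$. There are three cases.

- If neither comes from $g_s$, Lemma 6.4 gives the bound $N^{-3/2}$.
- If one does, the first bound of Lemma 6.4 and $|g_s|\lesssim N^{-1/2}$ give $N^{-3/2}$.
- If both do, Lemma 6.2(1) gives $N^{-1}n^{-1/2}$.

Altogether $\mathrm{III}=-F+O_\prec(R)$.

*Step 4: the centred part of $F$.* We have
$$F=\frac1n\sum_{|t-s|>m}w_sk_{st}\,Y_s'(A_s^-)^{-1}\nabla f_t(\bar\theta_s).$$
We replace in turn $\nabla f_t(\bar\theta_s)$ by $\xi_t$, then $Y_s$ by $\xi_s$, and then $(A_s^-)^{-1}$ by $V_s^{-1}$. The first difference is $O_t(\bar\omega(h))$, and by (12) its increments over $|s-t|\le N$ have total size $O(\bar\omega(h))$. The second difference is $O_s(\bar\omega(h))$, and the third is $O(\bar\omega(h)+N^{-1/2})$. Finally we add the $O(n\sqrt N)$ terms with $|t-s|\le m$. Applying Lemma 6.2(3) to each change, we obtain
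$$\mathbb E_0F-\mathbb E_0Q(K,h)\prec\{\bar\omega(h)+N^{-1/4}\}(nN)^{-1/2}\lesssim R .$$

*Step 5: the mean of $F$.* If $m=\lfloor\sqrt N\rfloor$, Lemma 6.2(2) gives $|\mathbb EF|\lesssim N^{-1}\sum_{j>m}\psi(j)\lesssim N^{-3/2}$, and we put $\kappa_n=0$.

Let $m=0$. We first replace $\bar\theta_s$ by $\theta_s$, and then $\tilde Y_{s+j}(u_{s+j})$ by $\tilde Y_{s+j}(u_s)$. Lemmas 6.1 and 6.2(2) yield
$$\mathbb E\,\nabla f_{s+j}(\bar\theta_s)Y_s'=\Gamma_j(u_s)+O(\psi(j)|\beta_s|+\iota_{s,j}).$$
By (8), $\mathbb EF=\kappa_n(h)/N+O((\sqrt r+n^{-1/3})/N)$, where
$$\kappa_n(h)=\Big\langle\sum_{j\ne0}K(j/N)\operatorname{tr}\{(A_s^-)^{-1}\Gamma_j(u_s)\}\Big\rangle .$$
The error is $O(R)$. Under Assumption 3.4(a), $\kappa_n=0$. In general $\kappa_n\to K(0)\kappa$ uniformly, by dominated convergence. ∎

*Proof of Lemma 3.14.* Now $\bar\omega(h)\le2h$. A Riemann sum approximation gives $\sum_tk_{st}\nabla L_t(\theta_s)=b_h(u_s)+O(1/N)$. Expanding the equation for $\bar\theta_s$ at $\theta_s$, we get
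$$\beta_s=-V_s^{-1}b_h(u_s)+O(h^3+1/N)\tag{19}$$
on $I_n$. Together with (7), this proves (5).

Let $h\in J_n$. Then $r$ and $1/N$ are of order $n^{-4/5}$, and $R+r\max_s|\beta_s|\lesssim n^{-11/10}$. By Lemma 3.12 it suffices to treat $d=d_A$. Put
$$\check Z_s=\sum_tk_{st}\nabla f_t(\theta_s),\qquad\check A_s=V_s+\sum_tk_{st}\{\nabla^2L_t(\theta_s)-V_s\}.$$
We have $\nabla L_{n,h}(u_s,\theta_s)=b_h(u_s)+\check Z_s+O_\prec(n^{-4/5})$ and $\hat\theta_s-\theta_s\prec n^{-2/5}$. Between $\theta_s$ and $\hat\theta_s$, the Hessian of $L_{n,h}(u_s,\cdot)$ is $\check A_s+O_\prec(n^{-2/5})$. Hence
$$\hat\theta_s-\theta_s=-\check A_s^{-1}\{b_h(u_s)+\check Z_s\}+O_\prec(n^{-4/5}).$$

By Hölder's inequality, products of regular processes are regular, and their sizes multiply. Since $K$ is Lipschitz, $k_{st}$ is regular of size $n^{-4/5}$, and it vanishes for $|t-s|>nh_0$. Using (7) and Lemmas 6.1 and 6.2(1), we find that

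- $b_h(u_s)$ and $\zeta_s$ are regular of size $n^{-2/5}$;
- $\check Z_s-\zeta_s$ is regular of size $n^{-3/5}$;
- $\check A_s^{-1}-V_s^{-1}$ is regular of size $n^{-1/5}$.

It follows that, with a process $U_1$ which is regular of size $1/n$,
$$d_A=\big\langle|b_h(u_s)+\zeta_s|^2_{V_s^{-1}}\big\rangle+U_1+O_\prec(n^{-6/5}).$$
The function $b_h$ is $O(h^2)$ and uniformly Lipschitz in $u$, so $\langle|b_h(u_s)|^2_{V_s^{-1}}\rangle=B(h)+O(h^2/n)$. The cross term is $2P_1$. The remaining term is given by (17) and (18), with $\bar K=K*K$.

The matrices in $Q^\circ$ are regular of size $o_t/(nh_0)$, with $o_t$ taken at $h=h_0$. By Lemma 6.2, $Q^\circ$ is therefore regular of size $1/n$. This proves the first expansion, with $U=U_1+Q^\circ$.

Next, $f_s(\bar\theta_s)-f_s(\theta_s)-\xi_s'\beta_s=O_s(|\beta_s|^2)$. By (19) and Lemma 6.2(1), $T=-P_2+O_\prec(n^{-1/2}h^3)$. The second expansion now follows from Lemma 3.13.

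Finally, $P_1$ and $P_2$ are linear forms in the $\xi_t$ with $n$ coefficients which are regular of size $n^{-7/5}$. The quadratic forms have $O(n^{9/5})$ coefficients which are regular of size $n^{-9/5}$. By Lemma 6.2, the linear forms and the centred quadratic forms are regular of size $n^{-9/10}$. ∎

### 6.5. A central limit theorem

The following proof uses the standard approximation by finitely dependent variables, as applied to quadratic forms by Liu and Wu (2010).

**Lemma 6.5.** *Let $h=h_n\in I_n$. Let $\varphi$ be even and Lipschitz with compact support, and let $a:[0,1]\to\mathbb R^p$ be Riemann integrable. Then*
$$\sqrt{nN}\,\mathbb E_0Q(\varphi,h)+n^{-1/2}\sum_ta(u_t)'\xi_t\Rightarrow N\Big(0,\ 2S_0\int\varphi^2+\int_0^1a'\Sigma a\,du\Big).$$

*Proof.* Fix integers $l<l'$. We modify the left side in three steps.

First we replace $\xi_t$ by $\xi_t^l=\mathbb E[\xi_t|\varepsilon_{t-l},\dots,\varepsilon_t]$. With $\Psi_l=\sum_{j>l}\psi(j)$ we have
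$$\|\xi_t-\xi_t^l\|_q\lesssim\Psi_l,\qquad\|D_{t-j}(\xi_t-\xi_t^l)\|_q\lesssim\min\{\Psi_l,\psi(j)\}\le\Psi_l^{1/2}\psi(j)^{1/2}.$$
Since $\psi^{1/2}$ is summable, Lemma 6.2 bounds the $L^2$ error by $C\Psi_l^{1/2}$.

Second, we divide the time axis into blocks of length $l'$. We delete the last $l$ indices of each block, and the incomplete final block. By Lemma 6.2 the $L^2$ error is $O(\sqrt{l/l'})+o(1)$.

Third, we evaluate $\varphi$, $W$ and $a$ at the block endpoints, taking $W$ at the later of the two blocks involved. We also drop the centred products within one block. By Lemma 6.2 the error tends to zero as $n\to\infty$, because $\varphi$ is Lipschitz, $W$ has bounded variation, $a$ is Riemann integrable, $N\to\infty$ and $N/n\to0$.

Let $Y_i$ be $l'^{-1/2}$ times the sum of the remaining $\xi_t^l$ in block $i$. These vectors are independent and centred, with bounded moments. With $v_i=il'/n$, the covariance matrix of $Y_i$ is $\Sigma_{l,l'}(v_i)+o(1)$ uniformly, where $\Sigma_{l,l'}(u)$ is the corresponding matrix for the stationary sequence $\xi_t(u)$. It is continuous in $u$. By Lemma 6.2(2) and dominated convergence, it tends to $\Sigma(u)$ uniformly when first $l'\to\infty$ and then $l\to\infty$.

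Put $n'=n/l'$ and $N'=N/l'$. The modified statistic is the martingale
$$n'^{-1/2}\sum_iY_i'y_i,\qquad y_i=a(v_i)+2W(v_i)N'^{-1/2}\sum_{j<i}\varphi\Big(\frac{i-j}{N'}\Big)Y_j .$$
The $y_i$ have bounded moments, so the fourth moments of the increments sum to $O(1/n')$. The conditional variance is $n'^{-1}\sum_iy_i'\operatorname{Cov}(Y_i)y_i$. Its summands are independent at distances greater than $CN'$, so its variance is $O(N/n)$. Its mean tends to
$$4\int_0^\infty\varphi^2\cdot\int_0^1\operatorname{tr}\{(W\Sigma_{l,l'})^2\}\,du+\int_0^1a'\Sigma_{l,l'}a\,du .$$
A martingale array which satisfies Lyapunov's condition, and whose conditional variance converges in probability to a constant, is asymptotically normal with that variance (Hall and Heyde, 1980, Corollary 3.1). Letting $l'\to\infty$ and then $l\to\infty$ completes the proof. ∎

*Proof of Lemma 3.15.* Let $x\ne0$, $\rho=x\sqrt{h_0}$, $N=nh_M$ and $\varphi_\rho(y)=e^{-\rho}\varphi(e^{-\rho}y)$. Then $Q(\varphi,h(x))=Q(\varphi_\rho,h_M)$, so the first expression in the lemma equals
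$$x(1+o(1))\sqrt{nN}\,\mathbb E_0Q\Big(\frac{\varphi_\rho-\varphi}\rho,h_M\Big).$$
The functions $(\varphi_\rho-\varphi)/\rho$ are uniformly bounded, have a common compact support, and converge almost everywhere to $-\dot\varphi$. Their Lipschitz constants are $O(1/|\rho|)=o(N)$.

Let $\tilde\varphi$ be even and Lipschitz with compact support. Lemma 6.2(3) and a Riemann sum approximation give
$$\limsup_{n\to\infty}\sqrt{nN}\,\Big\|\mathbb E_0Q\Big(\frac{\varphi_\rho-\varphi}\rho+\tilde\varphi,h_M\Big)\Big\|_2\lesssim\Big(\int(\tilde\varphi-\dot\varphi)^2\Big)^{1/2}.\tag{20}$$
The right side can be made arbitrarily small.

Now write $P_i(h)=n^{-1}\sum_tc_{i,t}(h)'\xi_t$, where $c_{2,t}(h)=W_tb_h(u_t)$ and $c_{1,t}(h)=\sum_sk_{st}c_{2,s}(h)$. Let $o_t$ be as above with $h=h_0$. By (7) and the continuity of $b$, uniformly for $h\in J_n$,
$$c_{i,t}(h)=\tfrac12h^2\{d_KW_tb(u_t)+o(1)+O(o_t)\}.\tag{21}$$
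We claim that also
$$c_{i,t}(h(x))-c_{i,t}(h_M)=\rho h_0^2\{d_KW_tb(u_t)+o(1)+O(o_t)\}.$$
For $i=2$ this follows from (7). For $i=1$, averaging the result for $i=2$ with the weights $k_{st}(h(x))$ gives the stated expression. There is one further term,
$$\sum_s\{k_{st}(h(x))-k_{st}(h_M)\}\,c_{2,s}(h_M).$$
Over $s\in\mathbb Z$, its weights have absolute sum $O(|\rho|)$ and sum $O(1/N)=o(|\rho|)$. By (21) it is $\rho h_0^2\{o(1)+O(o_t)\}$, which proves the claim.

We have $n^{-1}\sum_to_t^2\to0$ and $nh_0^5d_K^2=\mu_KV_0/B_0$. Hence Lemma 6.2(1) gives
$$n\{P_i(h(x))-P_i(h_M)\}=x\Big(\frac{\mu_KV_0}{B_0}\Big)^{1/2}n^{-1/2}\sum_tb(u_t)'W_t\xi_t+o_P(1).$$
The assertion follows from this, (20), Lemma 6.5 and the Cramér–Wold device. ∎

*Proof of Remark 3.6.* Take a model satisfying the smoothness conditions of Assumption 3.7 with $B_1>0$, such as the one in Example 4.2. Let $h_1=h_0/2$, and let $h_2\in(h_M,2h_0)$ solve $d_M(h_2)=d_M(h_1)$. By (7), $h_2$ exists and $h_2/h_0$ converges to a point of $(1,2)$. Put $H_n=\{h_1,h_2\}$.

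The expansions of Lemma 3.14 do not involve $H_n$. Together with (21) and Lemma 6.5, they show that
$$n^{9/10}\big(CV(h_1)-CV(h_2),\ d(h_1)-d(h_2)\big)$$
has a centred normal limit. In the first coordinate, $P_1$ and $P_2$ cancel. Its limit is a nonzero multiple of $G(\varphi)$, where $\varphi$ is the difference of two distinct dilates of $K*K-2K$. These have different $L^2$ norms, so $\varphi\ne0$. The second coordinate contains a nonzero multiple of the independent variable $G_0$.

The limit therefore has a positive density on $\mathbb R^2$. With probability bounded away from zero, $\hat h=h_1$ while $d(h_1)-d(h_2)\ge n^{-9/10}$. Since $d_*$ is of order $n^{-4/5}$, this is of order $\sqrt{d_*/n}$. ∎
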